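# Submodular + Concave in a Black Box

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F=G+C$, where $G$ is a non-negative DR-submodular function and $C$ is concave. Mitra, Feldman and Karbasi showed that, given separate oracles for a monotone $G$ and a non-negative $C$, one can essentially collect $1-1/e$ of the first summand and all of the second. We determine what can be collected when only $F$ can be queried. For general convex bodies, and under each of the standard monotonicity and sign assumptions, we find the exact set of pairs $(\alpha,\beta)$ for which polynomially many queries yield a point of value $\alpha G(o)+\beta C(o)$. For two monotone summands, this set is bounded by an explicit curve from $(1-1/e,1-1/e)$ to $(0,1)$, on which $\alpha\sim2\sqrt{1-\beta}$ as $\beta\to1$. When $G$ is monotone and $C$ is only non-negative, it is the polygon $\alpha\le1-1/e$, $\alpha+\beta\le1$. The optimal approximation ratio is then $1/2$, which is worse than that of either summand. Our algorithms are first-order methods whose query complexity is independent of the dimension. The matching lower bounds are exponential, and hold for exact oracles of every order.

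## 1 Introduction

Concavity and diminishing returns are two of the main reasons for which first-order methods find good solutions of maximization problems. Mitra, Feldman and Karbasi (2021) studied objectives $F=G+C$ that combine the two. Such objectives arise in regularized experimental design, and in finding the mode of the product of a log-submodular and a log-concave density.

Their algorithms output a point of value roughly $\alpha G(o)+\beta C(o)$, where $o$ is an optimal solution, and they come in two kinds. Algorithms of the first kind query only $F$, and have $\beta\le1-1/e$. Algorithms of the second kind reach $\beta=1$, but query $G$ and $C$ separately.

This difference matters. An algorithm of the first kind exploits a property of the function $F$, and it competes with all the decompositions of $F$ at once. An algorithm of the second kind must be handed a decomposition. If $C$ is linear, nothing is lost by hiding it: a best decomposition can be read from the gradient of $F$ at the all-ones vector, which is how the curvature bound of Sviridenko, Vondrák and Ward (2017) is obtained. Is the same true for a concave summand? If not, how much of a hidden concave summand can be collected, and at what cost?

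We answer these questions completely for general convex bodies. Our contributions are as follows (see also Table 1).

- For monotone $G$ and $C$, we find the exact trade-off between $\alpha$ and $\beta$. It includes the pairs $(0.623,0.766)$ and $(0.555,0.888)$, whereas the previous guarantee was $(0.632,0.632)$. Our algorithm averages gradients along the entire ray through its current point, far beyond the feasible body.
- For monotone $G$ and non-negative $C$, we obtain $(1-1/e,1/e)$ over every convex body. This pair was known only for down-closed bodies. We show that its mixtures with $(0,1)$ form the entire optimal trade-off.
- We prove that the decomposition is necessary. Without it, $\beta=1$ forces $\alpha=0$. This holds under a cardinality constraint, even when $F$ is itself monotone and DR-submodular.
- For non-monotone $G$, the optimal $\beta$ is $1-1/e$ if $C$ is monotone, and $1/2$ if $C$ is only non-negative.

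**Related Work.** Sums of submodular and linear set functions were studied by Sviridenko et al. (2017), Bodek and Feldman (2022) and Qi (2022). Soma and Yoshida (2018) replaced the linear summand with a discretely concave one, given the decomposition. We are not aware of earlier lower bounds that separate the two oracle models for $G+C$.

Our algorithms use the non-oblivious approach of Filmus and Ward (2012). Mitra et al. (2021) and Zhang et al. (2022) applied it to continuous functions by averaging gradients on the segment from the origin to the current point. Pedramfar and Aggarwal (2024) formulated the general reduction from such "linearizations" to online linear optimization. The paths in Section 3.3 are modeled on the measured continuous greedy algorithm of Feldman, Naor and Schwartz (2011).

Our lower bounds hide a random set of coordinates, as in Feige, Mirrokni and Vondrák (2011), Vondrák (2013) and Mualem and Feldman (2023). The closest recent works are Pedramfar and Aggarwal (2026) and Chen et al. (2026), which obtain optimal ratios for a single DR-submodular function by lifting low-dimensional functions with balanced partial derivatives. From the former we also borrow smoothing by non-negative shifts, and the use of a concave function to absorb errors. The new difficulty here is that the gradient of each summand reveals the hidden set. The two leaks must cancel exactly while $C$ stays concave, and we achieve this with a small entropy term.

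## 2 Setting and Notation

All functions are continuously differentiable on $[0,1]^n$ unless stated otherwise. A function $G$ is *DR-submodular* if $\nabla G(x)\ge\nabla G(y)$ whenever $x\le y$. Such a function is concave along non-negative directions. A function is *monotone* if its gradient is non-negative.

Throughout, $G$ is non-negative and DR-submodular, $C$ is concave, and $F=G+C$. The constraint is a compact convex set $P\subseteq[0,1]^n$ that is *solvable*, i.e., one can maximize linear functions over it. The algorithm can query $F$ and $\nabla F$ anywhere in the cube. It is also given upper bounds $M$ on $\|\nabla F\|_2$ and $D$ on the norms of the points of $P$. We write $\odot$ for the coordinate-wise product, and $x(S)=\sum_{i\in S}x_i$.

**Definition 2.1.** A pair $(\alpha,\beta)\in[0,1]^2$ is *achievable* under given assumptions on $G$ and $C$ if some algorithm makes $\mathrm{poly}(n,1/\varepsilon)$ queries and outputs $y\in P$ such that
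$$\mathbb E[F(y)]\ge\alpha G(o)+\beta C(o)-\varepsilon MD$$
for every $o\in P$ and every decomposition $F=G+C$ obeying the assumptions.

We conclude this section by defining the curve that appears in our results. Let
$$\rho(s)=\frac1{1-s}+\frac{\ln(1-s)}s=\sum_{j\ge1}\frac j{j+1}s^j ,$$
which is an increasing bijection from $(0,1)$ to $(0,\infty)$. For $s\in(0,1)$, put $r=\rho(s)$, let $\tau=\tau_s>0$ solve $\tau^{-1}+\tau^{-2}=r$, and set
$$q_s=\left[\Big(r+\frac1{1-s}\Big)e^{1-s}-\frac{e^{-\tau}}{\tau^2}\right]^{-1},\qquad p_s=(1+r)q_s,\qquad(\alpha_s,\beta_s)=(1-p_s,1-q_s).\tag{1}$$
Note that $q_s>0$ since $\tau^{-2}<r$.

As $s\to0$, the pair $(\alpha_s,\beta_s)$ tends to $(1-1/e,1-1/e)$. As $s\to1$, we have $q_s^{-1}=(1-s)^{-1}+2\sqrt r+O(1)$ and $r=(1-s)^{-1}+O(\ln\frac1{1-s})$, so the pair tends to $(0,1)$ with $\alpha_s\sim2\sqrt{q_s}$. Let $\Gamma$ be this curve, together with its two endpoints. The pairs quoted in the introduction come from $s=0.5$ and $s=0.8$.

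## 3 Main Algorithms and Results

**Table 1:** Optimal guarantees over general convex bodies. In the last three rows we fix $\alpha=0$, since no constant ratio is possible there even for $C=0$ (Vondrák, 2013; Mualem and Feldman, 2023). The first three entries of the last column are due to Mitra et al. (2021), and the others are obtained by maximizing $C$.

| $G$ | $C$ | Achievable with an oracle for $F$ | With separate oracles |
|---|---|---|---|
| monotone | monotone, non-negative | pairs dominated by a point of $\Gamma$ | $(1-1/e-\varepsilon,\,1-\varepsilon)$ |
| monotone | non-negative | $\alpha\le1-1/e$ and $\alpha+\beta\le1$ | $(1-1/e-\varepsilon,\,1-\varepsilon)$ |
| monotone | general | only $(0,1)$ | $(1/2-\varepsilon,\,1)$ |
| general | monotone, non-negative | $\beta\le1-1/e$ | $(0,1)$ |
| general | non-negative | $\beta\le1/2$ | $(0,1)$ |
| general | general | none | $(0,1)$ |

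**Theorem 3.1.** *In each row of Table 1, the achievable pairs are exactly the ones listed. Each listed pair is achieved with $O(\varepsilon^{-2})$ queries and $O(\varepsilon^{-4})$ linear optimizations over $P$. For any other pair and a small enough constant $\varepsilon$, no algorithm with $2^{o(n)}$ queries has the guarantee of Definition 2.1. This holds even if a query reveals $F$ on an arbitrarily small neighborhood of the queried point.*

In this section we prove the algorithmic part of the theorem. The lower bounds appear in Section 4.

### 3.1 Linearized Ascent

All our algorithms are instances of Algorithm 1, which is projected gradient ascent with Frank-Wolfe projections. They differ in the *direction rule* $v$, which maps a point $x\in P$ to a random vector $v(x)$ of norm at most $M$ using a single query.

> **Algorithm 1: Linearized Ascent** $(\varepsilon,v)$
>
> Let $x^{(1)}$ be any point of $P$, and let $T=\lceil\varepsilon^{-2}\rceil$.
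>
> For $i=1$ to $T$:
> 1. Draw $v^{(i)}=v(x^{(i)})$, and let $u=x^{(i)}+(\varepsilon D/M)\,v^{(i)}$.
> 2. Find $x^{(i+1)}\in P$ with $\langle u-x^{(i+1)},x-x^{(i+1)}\rangle\le\varepsilon^2D^2$ for all $x\in P$.
>
> Return the best of $x^{(1)},\dots,x^{(T)}$ according to $F$.

Step 2 asks for a point with Frank-Wolfe gap at most $\varepsilon^2D^2$ for minimizing $\frac12\|x-u\|^2$. The Frank-Wolfe algorithm finds one with $O(\varepsilon^{-2})$ linear optimizations (Jaggi, 2013, Theorem 2). The next lemma is the standard analysis of online gradient ascent.

**Lemma 3.2.** *Fix $o\in P$. If $F(x)+\langle\mathbb E[v(x)],o-x\rangle\ge V$ for every $x\in P$, then the output of Algorithm 1 has expected value at least $V-4\varepsilon MD$.*

*Proof.* Step 2 gives $\|x^{(i+1)}-o\|^2\le\|u-o\|^2+2\varepsilon^2D^2$. Expanding the right side,
$$\frac{2\varepsilon D}M\langle v^{(i)},o-x^{(i)}\rangle\le\|x^{(i)}-o\|^2-\|x^{(i+1)}-o\|^2+3\varepsilon^2D^2 .$$
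Since $\|x^{(1)}-o\|^2\le4D^2$, the average over $i$ of $\langle v^{(i)},o-x^{(i)}\rangle$ is at most $4\varepsilon MD$. The lemma follows by taking expectations. ∎

The left side of the hypothesis is linear in $F$ for all our rules. Thus, we can bound it for $G$ and for $C$ separately, provided that we use the same rule for both.

**Observation 3.3.** *The pair $(0,1)$ is achievable if $G$ is monotone. The pair $(0,1/2)$ is achievable if $C$ is non-negative.*

*Proof.* Concavity gives $\langle\nabla C(x),o-x\rangle\ge C(o)-C(x)$. As in Hassani, Soltanolkotabi and Karbasi (2017), concavity of $G$ along the segments from $x$ to $x\vee o$ and to $x\wedge o$ gives
$$\langle\nabla G(x),o-x\rangle\ge G(x\vee o)+G(x\wedge o)-2G(x).$$
This is at least $-2G(x)$, and at least $-G(x)$ if $G$ is monotone. Apply Lemma 3.2 with $v=\nabla F$ for the first claim, and with $v=\frac12\nabla F$ for the second. ∎

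### 3.2 Overshooting Ascent

In this section we assume that $G$ and $C$ are both monotone and non-negative. Fix $s\in(0,1)$, and omit the subscript $s$ from the quantities in (1).

Our rule queries gradients at multiples $bx$ of $x$ for all $b>0$, so we first extend the functions to $\mathbb R^n_{\ge0}$. Let $\mu(0)=0$, and let $\mu'$ equal $1$ on $[0,1-\varepsilon]$, decrease linearly to $0$ on $[1-\varepsilon,1+\varepsilon]$, and vanish afterwards. Applying $\mu$ coordinate-wise, define $\tilde F=F\circ\mu$, and similarly $\tilde G$ and $\tilde C$. By monotonicity, $\tilde G$ is DR-submodular and $\tilde C$ is concave. Both are monotone and non-negative, and $\|\nabla\tilde F\|\le M$.

Next, define
$$W(\theta)=\begin{cases}q\theta/(1-\theta)&0\le\theta\le s,\\ q\big(r+\frac1{1-s}\big)e^{\theta-s}-p&s\le\theta\le1,\\ \alpha+q\tau^{-2}e^{\theta-1-\tau}&1\le\theta\le1+\tau,\\ \beta-q/(\theta-1)&\theta\ge1+\tau.\end{cases}$$
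The pieces agree at $s$ because $p=(1+r)q$, at $1$ by the definition of $q$, and at $1+\tau$ because $\beta-\alpha=q(\tau^{-1}+\tau^{-2})$. Hence, $W$ increases continuously from $0$ to $\beta$. Let $w=W'$.

> **Overshooting rule.** Draw $b$ with density $w/\beta$, and return $v(x)=\beta\,\nabla\tilde F(bx)$.

The next two lemmas collect the properties of $W$ that are needed for $C$ and for $G$, respectively.

**Lemma 3.4.** *For every $\theta>0$, $\;W(\theta)+\theta(\beta-W(\theta))\le\min\{\theta,1\}$.*

*Proof.* For $\theta<1$ the claim says that $W(\theta)\le W_1(\theta):=q\theta/(1-\theta)$. This is an equality on $[0,s]$. On $[s,1)$ we have $W'=W+p$, while
$$W_1'-W_1-p=q\Big[\frac\theta{(1-\theta)^2}-r\Big]\ge q[\rho(\theta)-r]\ge0 .$$
Thus, $e^{-\theta}(W_1-W)$ is non-decreasing there, and it starts at $0$.

For $\theta=1$ the claim is $\beta\le1$. For $\theta=1+t>1$ it says that $W(\theta)\ge\beta-q/t$, which is an equality for $t\ge\tau$. For $t\le\tau$ it reads $\tau^{-2}e^{-\tau}\ge e^{-t}(r-1/t)$. The right side has derivative $e^{-t}(t^{-1}+t^{-2}-r)\ge0$ on $(0,\tau]$, and equals the left side at $t=\tau$. ∎

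**Lemma 3.5.** *There is an integrable function $\nu\le w$ on $(0,\infty)$ with $\int\nu=\alpha$ such that $N(\theta)=\int\min\{b,\theta\}\,\nu(b)\,db$ obeys*
$$0\le N(\theta)\le\min\{\theta,1\}-W(\theta)\qquad\text{for all }\theta\ge0.$$
*Moreover, $\alpha>0$.*

*Proof.* Define $N(\theta)=\alpha\theta-\int_0^\theta W$ for $\theta\le1+\tau$, and $N(\theta)=1-W(\theta)$ for larger $\theta$. On $[0,s]$, direct integration gives
$$\theta-N(\theta)-W(\theta)=q\theta\,[r-\rho(\theta)]\ge0,$$
with equality at $s$. The derivative of $N+W$ is $(\alpha-W)+(W+p)=1$ on $(s,1)$, and $(\alpha-W)+(W-\alpha)=0$ on $(1,1+\tau)$. Hence, $N+W=\min\{\theta,1\}$ for all $\theta\ge s$. In particular, $N$ is continuous at $1+\tau$. Both its one-sided derivatives there equal $-q/\tau^2$, so $N$ is continuously differentiable.

Let $\nu=-N''$. It equals $w$ before $1+\tau$, and is negative afterwards. Since $N(0)=0$, $N'(0)=\alpha$ and $N'(\infty)=0$, the two integral formulas hold.

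Finally, $N$ is concave on $[0,1+\tau]$, vanishes at $0$, and equals $1-W>0$ from $1$ on. Therefore, $N\ge0$, and $\alpha=N(1)+\int_0^1W>0$. ∎

**Lemma 3.6.** *For all $x,o\in[0,1]^n$,*
$$\tilde F(x)+\int_0^\infty\langle\nabla\tilde F(bx),o-x\rangle\,w(b)\,db\ \ge\ \alpha\tilde G(o)+\beta\tilde C(o).$$

*Proof.* The functions $g(b)=\tilde G(bx)$, $\hat g(b)=\tilde G(o+bx)$ and $h(b)=\tilde C(bx)$ are non-negative, non-decreasing, concave and eventually constant. Every such function $f$ can be written as
$$f(b)=f(0)+\int\min\{b,\theta\}\,dm_f(\theta),$$
where $m_f=-df'$ is a finite non-negative measure of bounded support. By Fubini's theorem,
$$\int f\nu=\alpha f(0)+\int N\,dm_f\qquad\text{and}\qquad\int f'w=\int W\,dm_f .$$

We start with $\tilde G$. Since it is monotone and concave in the direction $o$, we have $\langle\nabla\tilde G(bx),o\rangle\ge\hat g(b)-g(b)\ge0$. Also, $\langle\nabla\tilde G(bx),x\rangle=g'(b)$. As $\nu\le w$, the contribution of $\tilde G$ to the left side of the lemma is at least
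$$g(1)+\int(\hat g-g)\nu-\int g'w=\alpha\hat g(0)+(1-\alpha)g(0)+\int N\,dm_{\hat g}+\int\big[\min\{\theta,1\}-N-W\big]dm_g .$$
By Lemma 3.5, this is at least $\alpha\hat g(0)=\alpha\tilde G(o)$.

For $\tilde C$, concavity gives $\langle\nabla\tilde C(bx),o-x\rangle\ge\tilde C(o)-h(b)-(1-b)h'(b)$. When $h$ is replaced by $\min\{b,\theta\}$, the expression $h+(1-b)h'$ equals $1$ for $b<\theta$ and $\theta$ for $b>\theta$. Thus, the contribution of $\tilde C$ is at least
$$\beta\tilde C(o)+(1-\beta)h(0)+\int\big[\min\{\theta,1\}-W-\theta(\beta-W)\big]dm_h ,$$
which is at least $\beta\tilde C(o)$ by Lemma 3.4. ∎

We can now state the guarantee of the rule.

**Theorem 3.7.** *If $G$ and $C$ are monotone and non-negative, then Algorithm 1 with the overshooting rule outputs $y\in P$ with $\mathbb E[F(y)]\ge\alpha_sG(o)+\beta_sC(o)-5\varepsilon MD$.*

*Proof.* On the cube, $(1-\varepsilon)x\le\mu(x)\le x$. Hence, $F(x)\ge\tilde F(x)$. Furthermore, $G(o)-\tilde G(o)$ and $C(o)-\tilde C(o)$ are non-negative, and their sum is at most $\varepsilon MD$. Now combine Lemmas 3.6 and 3.2. ∎

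### 3.3 Path-Guided Ascent

When one of the summands is not monotone, the above extension is unavailable. Instead, we query along a path that ends at $x$ and treats large and small coordinates differently.

Suppose that a path $y\colon[0,1]\to[0,1]^n$, weights $\omega\colon[0,1]\to[0,1]^n$ and a vector $\kappa$ obey
$$y'(t)=\omega(t)\odot x-\kappa .$$

> **Path rule.** Draw $t\in[0,1]$ with density $e^{t-1}/(1-1/e)$, and return $v(x)=(1-1/e)\,\omega(t)\odot\nabla F(y(t))$.

Integrating the derivative of $e^{t-1}F(y(t))$ gives the identity
$$F(y(1))+\langle\mathbb E[v(x)],o-x\rangle=\frac{F(y(0))}e+\int_0^1e^{t-1}\Big[F(y)+\langle\nabla F(y),\,\omega\odot o-\kappa\rangle\Big]dt .\tag{2}$$
We bound the right side separately for $G$ and for $C$, beginning with the simpler path.

**Lemma 3.8.** *If $C$ is monotone and non-negative, then $(0,1-1/e)$ is achievable. If $G$ is also monotone, then so is $(1-1/e,1-1/e)$.*

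*Proof.* Take $y_i(t)=1-(1-x_i)e^{(1-t)x_i}\in[0,x_i]$, $\omega=\mathbf 1-y$ and $\kappa=0$. Then $y(1)=x$. For $f\in\{G,C\}$, the bracket in (2) is at least $f(y+(\mathbf 1-y)\odot o)$. This is non-negative, and it is at least $f(o)$ if $f$ is monotone. Apply Lemma 3.2. ∎

For a non-monotone $C$ we need a different path. Let $\ell=1/(e-1)$.

**Lemma 3.9.** *For every $x\in[0,1]^n$, one can choose $y$, $\omega$ and $\kappa=\ell\,y(0)$ so that $y(1)=x$ and, for every $t$ and $i$,*
$$y_i(t)\ge y_i(0),\qquad\omega_i\ge1-y_i,\qquad y_i-\kappa_i\in[0,1-\ell],\qquad y_i-\kappa_i+\omega_i\in[\ell,1].$$

*Proof.* We work with one coordinate, and omit its index. If $x\ge1-\ell$, take $y\equiv x$ and $\omega\equiv\ell$. Then $y-\kappa=(1-\ell)x$, and all the claims are immediate. If $x=0$, take $y\equiv0$ and $\omega\equiv1$.

Otherwise, take $\omega=1-y$, and for $y_0\in[0,x]$ solve $y'=x(1-y)-\ell y_0$ with $y(0)=y_0$. The solution obeys $y'(t)=e^{-xt}[x(1-y_0)-\ell y_0]$, which is non-negative since $1-y_0\ge\ell$. The endpoint $y(1)$ is affine in $y_0$. It equals $1-e^{-x}\le x$ for $y_0=0$, and is at least $x$ for $y_0=x$. Thus, solving a linear equation gives $y_0\in[0,x]$ with $y(1)=x$.

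Now $0\le y-\kappa\le x\le1-\ell$. Additionally, $y-\kappa+\omega=1-\ell y_0$ lies between $1-\ell(1-\ell)\ge\ell$ and $1$. ∎

**Theorem 3.10.** *If $G$ is monotone and $C$ is non-negative, then every pair with $\alpha\le1-1/e$ and $\alpha+\beta\le1$ is achievable.*

*Proof.* Use the path of Lemma 3.9. Since $G$ is monotone and $\omega\ge\mathbf 1-y$,
$$G(y)+\langle\nabla G(y),\omega\odot o\rangle\ge G(y+(\mathbf 1-y)\odot o)\ge G(o).$$
Since $G$ is DR-submodular and non-negative,
$$\langle\nabla G(y),\kappa\rangle\le\ell\,\langle\nabla G(y(0)),y(0)\rangle\le\ell\,G(y(0)).$$
As $\ell\int_0^1e^{t-1}dt=1/e$, this loss is canceled by the first term on the right side of (2). So $G$ contributes at least $(1-1/e)G(o)$.

For $C$, let $z=y-\kappa+\omega\odot o$. By Lemma 3.9, $\ell o\le z\le\ell o+(1-\ell)\mathbf 1$. In other words, $z=\ell o+(1-\ell)u$ for some $u\in[0,1]^n$. By concavity and non-negativity, the bracket in (2) is at least $C(z)\ge\ell\,C(o)$. So $C$ contributes at least $C(o)/e$.

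Lemma 3.2 now shows that $(1-1/e,1/e)$ is achievable. The better of this solution and the solution of Observation 3.3 achieves every convex combination of $(1-1/e,1/e)$ and $(0,1)$. These combinations dominate all the pairs in the theorem. ∎

**Remark.** For a down-closed $P$ one can do strictly better, by using $y(1)\le x$ as the candidate output instead of $x$. Let $\lambda=1/(2-\ell)$.

- If $x_i<1-\ell$, take $y_i=1-e^{-tx_i}$ and $\omega_i=1-y_i$.
- Otherwise, take $y_i\equiv\min\{x_i,\lambda\}$ and $\omega_i=\ell y_i/x_i$.

Again let $\kappa=\ell y(0)$. Then $\omega\ge\mathbf 1-y$ still holds, and the two intervals of Lemma 3.9 become $[0,1-\lambda_t]$ and $[\lambda_t,1]$ for $\lambda_t=\min\{\lambda,e^{-(1-\ell)t}\}$. The same proof yields $\alpha=1-1/e$ and $\beta=\int_0^1e^{t-1}\lambda_t\,dt>0.44$. This improves over the pair $(1-1/e,1/e)$ of Mitra et al. (2021).

## 4 Hardness Results

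### 4.1 Hiding a Set of Coordinates

Let $n/k$ be a large constant, and let $O$ be a uniformly random $k$-subset of $[n]$. For $x\in[0,1]^n$, write
$$a=x(O)/k,\qquad\sigma=x([n])/k,\qquad b=\sigma-a .$$
In Section 4.3 there is a second block of $n$ coordinates, with an independent hidden set. The analogues of $a$ and $\sigma$ in that block are called $d$ and $t$.

**Lemma 4.1.** *Let $\eta_0>0$ be a constant with $n/k\ge1/\eta_0$. Suppose that $P$ and a function $F_0\ge0$ do not depend on the hidden sets, and that $F=O(1)$ on $P$. Suppose also that $F=F_0$ wherever $a<\eta_0(1+\sigma)$ (and $d<\eta_0(1+t)$, if there is a second block). Then, for every algorithm making at most $e^{k\eta_0^2}$ queries, some choice of the hidden sets gives $\mathbb E[F(y)]\le\max_PF_0+o(1)$.*

*Proof.* For a fixed $x$ we have $\mathbb E[a]\le\eta_0\sigma$. By Hoeffding's (1963) inequality for sampling without replacement, $a\ge\eta_0(1+\sigma)$ has probability at most $e^{-2k\eta_0^2}$. The same holds for $d$.

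Run the algorithm on $F_0$. Its queries and output are independent of the hidden sets. Thus, with probability $1-o(1)$, they all lie in the relatively open set on which $F=F_0$. In this event, the run on $F$ with the same random bits is identical. The lemma follows by averaging over the hidden sets. ∎

All the instances below have partial derivatives of size $O(1/k)$, so we may take $MD=O(1)$. Their second derivatives are polynomially bounded.

Both constructions use the following entropy-like function, where $\eta\in(0,1)$ is a parameter:
$$E(x)=\frac1k\sum_{i=1}^n\int_0^{x_i}\ln\frac2{u+\eta}\,du .$$
This function is monotone, concave and DR-submodular, and $0\le E(x)\le\sigma\ln(2/\eta)$. It does not depend on $O$. Nevertheless, it is strongly curved in the direction of $O$ when $a$ is small. Denoting derivatives along a line by dots, the Cauchy–Schwarz inequality gives
$$\ddot E\le-\frac1k\sum_{i\in O}\frac{\dot x_i^2}{x_i+\eta}\le-\frac{\dot a^2}{a+\eta}.\tag{3}$$
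Thus, a multiple of $E$ with negligible value can supply a large amount of concavity in the variable $a$.

### 4.2 Monotone Concave Functions

Fix any $s\in(0,1)$ and $\tau>0$, and define
$$A=1+s-e^{s-1-\tau},\qquad B=(1+\tau^{-1})e^{s-1-\tau}-s-\ln(1-s).$$
We first construct an instance with two variables. Subscripts $a$, $b$ and $\sigma$ denote partial derivatives.

**Lemma 4.2.** *For every $\xi\in(0,1)$, there are infinitely differentiable, monotone and DR-submodular functions $\Phi^G,\Phi^C$ on $\mathbb R^2_{\ge0}$, and constants $R,a_0>0$, with the following properties. Here $\Phi=\Phi^G+\Phi^C$.*

1. *$\Phi^C$ is concave, and both functions are constant on $\{b\ge R\}$.*
2. *$\Phi^G\ge Aa$ and $\Phi^C\ge Ba$ for $a\le1$.*
3. *$\Phi_a\le\Phi_b$ whenever $a\le a_0$.*
4. *$\Phi(0,1)\le A+B-e^{s-1}+O(\xi)$.*

*Proof.* Let $\theta=1+\tau$ and $\lambda=e^{s-\theta}/\tau$. Define concave functions $g,h$ by $g(0)=h(0)=0$ and
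$$(g'(b),h'(b))=\begin{cases}\big(1,\ \lambda+\ln\frac{1-b}{1-s}\big)&0\le b\le s,\\ (e^{s-b},\ \lambda)&s\le b<\theta,\\ (0,0)&b>\theta.\end{cases}$$
Integration gives $g(\theta)=A$ and $h(\theta)=B$. We claim that, for $b\ne\theta$,
$$g'+h'=(A-g)+(B-h+bh').\tag{4}$$
For $b>\theta$ both sides vanish. On $[s,\theta)$, both $g'-(A-g)$ and $B-h+(b-1)h'$ equal $e^{s-\theta}$. On $(0,s)$, the difference between the two sides has derivative $1+(1-b)h''=0$. This proves (4). Plugging $b=1$ into it gives $g(1)+h(1)=A+B-e^{s-1}$.

Let $m_h=-dh'$, so that $B-h(b)=\int(u-b)_+\,dm_h(u)$. Define
$$\phi^G(a,b)=A-(1-a)_+\,(A-g(b)),\qquad\phi^C(a,b)=B-\int(u-ua-b)_+\,dm_h(u).$$
Both functions are Lipschitz and monotone, and equal their maxima on $\{b\ge\theta\}$. They have diminishing returns, meaning that the increase caused by raising a coordinate is non-increasing in both coordinates. Moreover, $\phi^C$ is concave, and Property 2 holds for both.

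The sum $\phi=\phi^G+\phi^C$ equals $g+h$ at $a=0$. Its right derivative in $a$ at $(0,b)$ is the right side of (4). Hence, $\phi_a=\phi_b$ on this axis, except at $b=\theta$.

Replace each of the two functions $f$ with $\mathbb E[f(a+\xi^2U,b+\xi V)]$, where $U$ and $V$ are independent and have a smooth density supported in $(0,1)$. The new functions are smooth, keep the above monotonicity, concavity and diminishing returns properties, and exceed the old ones by an amount between $0$ and $O(\xi)$.

Consider the derivatives of their sum at $(0,b)$. By concavity in $a$, the $a$-derivative is at most $\mathbb E[(g'+h')(b+\xi V)]$. The $b$-derivative equals this expectation up to $O(\xi)$. Indeed, the shift in $a$ changes $\phi$ by $O(\xi^2)$, and differentiating the density of $\xi V$ costs a factor of $O(1/\xi)$.

Finally, add to the concave summand a smooth, concave and non-decreasing function of $b$ that vanishes at $0$, has slope $\Lambda\xi$ on $[0,\theta]$, and is constant from $R=\theta+1$ on. Call the resulting functions $\Phi^G$ and $\Phi^C$. For a large enough constant $\Lambda$, we get $\Phi_a<\Phi_b$ on $\{0\}\times[0,\theta]$, and hence also on $[0,a_0]\times[0,\theta]$ for some $a_0>0$. For $b\ge\theta$ we have $\Phi_a=0\le\Phi_b$. ∎

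The next lemma turns the first-order condition of Property 3 into exact agreement with a function that does not depend on $O$. Let $P=\{x\in[0,1]^n:\sigma\le1\}$ and $o=\mathbf 1_O$.

**Lemma 4.3.** *There are monotone non-negative functions $G\ge Aa$ and $C\ge Ba$ on $[0,1]^n$, with $G$ and $F=G+C$ DR-submodular and $C$ concave, to which Lemma 4.1 applies with $\max_PF_0\le A+B-e^{s-1}+O(\xi)$.*

*Proof.* Let $\eta\le a_0/2$ be a small constant. Until the last paragraph of the proof, constants in $O(\cdot)$ may depend on $\Phi$, but not on $\eta$, $k$ or $n$.

Let $\psi$ be a smooth, concave and non-decreasing function with $\psi(a)=a$ for $a\le\eta$ that is constant for $a\ge2\eta$. Define
$$H=\eta^{1/5}\big(2-e^{-\sigma}+E(x)\big),\qquad F=\Phi\big(a-\psi(a),\,b+\psi(a)\big)+H,\qquad G=\Phi^G(a,b),$$
and $C=F-G$.

The map $(a,b)\mapsto(a-\psi(a),b+\psi(a))$ has a non-negative Jacobian $J$. The Hessian of its composition with $\Phi$ is $J^\top(\nabla^2\Phi)J$, plus the term $\psi''\cdot(\Phi_b-\Phi_a)$ in the entry $aa$. This term is non-positive by Property 3. Since $H$ is DR-submodular, so is $F$.

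Write $\Psi(a,\sigma)=\Phi(a,\sigma-a)$ and $K(a,\sigma)=\Psi(a-\psi(a),\sigma)-\Psi(a,\sigma)$. Then $C=\Phi^C(a,b)+K+H$. Thus, it suffices to show that $K+H$ is non-negative, monotone and concave.

For $\sigma\ge R+1$ we have $K=0$, so assume $\sigma\le R+1$. The derivatives of $\Psi$ are bounded, $0\le\psi\le2\eta$, and $\Psi_a\le0$ when the first argument is at most $2\eta$. Differentiating $K$, we obtain the following bounds.

- Everywhere, $K$, $K_\sigma$ and $K_{\sigma\sigma}$ are $O(\eta)$, and $K_a=-\psi'\Psi_a+O(\eta)\ge-O(\eta)$.
- For $a\le2\eta$, we have $K_{a\sigma}=O(1)$ and $K_{aa}=-\psi''\Psi_a+O(1)\le O(1)$.
- For $a>2\eta$, both $K_{a\sigma}$ and $K_{aa}$ are $O(\eta)$.

We have $H\ge\eta^{1/5}$, and every partial derivative of $H$ is at least $\eta^{1/5}e^{-R-1}/k$. So, for small $\eta$, the first item shows that $K+H$ is non-negative and monotone.

For concavity, use $2|\dot a\dot\sigma|\le\eta^{-1/4}\dot a^2+\eta^{1/4}\dot\sigma^2$ when $a\le2\eta$, and $2|\dot a\dot\sigma|\le\dot a^2+\dot\sigma^2$ otherwise. In both cases,
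$$\ddot K\le O(\eta^{3/4})\frac{\dot a^2}{a+\eta}+O(\eta^{1/4})\,\dot\sigma^2,\qquad\text{while by (3)}\qquad\ddot H\le-\eta^{1/5}\Big(\frac{\dot a^2}{a+\eta}+e^{-R-1}\dot\sigma^2\Big).$$
Hence, $K+H$ is concave for small $\eta$.

Finally, $F$ equals $F_0=\Phi(0,\sigma)+H$ whenever $a\le\eta$ or $\sigma\ge R+1$. Therefore, Lemma 4.1 applies with $\eta_0=\eta/(R+2)$. On $P$ we have $F_0\le\Phi(0,1)+\eta^{1/5}(2+\ln(2/\eta))$, and the last term is at most $\xi$ for small $\eta$. ∎

**Theorem 4.4.** *Let $C$ be monotone and non-negative, and let $P$ be a cardinality polytope. If $G$ is monotone, then every achievable pair is dominated by a point of $\Gamma$, even if $F$ is promised to be DR-submodular. If $G$ need not be monotone, then $\beta\le1-1/e$.*

*Proof.* Let $(\alpha,\beta)=(1-p,1-q)$ be achievable for monotone $G$. In Lemma 4.3 we have $G(o)\ge A$ and $C(o)\ge B$, and $\xi$ is arbitrarily small. Hence,
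$$pA+qB\ge e^{s-1}\qquad\text{for all }s\in(0,1),\ \tau>0.\tag{5}$$
There are three cases.

*Case $q\ge p$.* Letting $s\to0$ and $\tau\to\infty$ in (5) gives $p\ge1/e$. So the pair is dominated by $(1-1/e,1-1/e)$.

*Case $q=0$.* Letting $s\to1$ and $\tau\to0$ gives $p\ge1$. So the pair is $(0,1)$.

*Case $0<q<p$.* Choose $s$ with $r=\rho(s)=p/q-1$, and take $\tau=\tau_s$. Using $rs-\ln(1-s)=s/(1-s)$ and $r-\tau^{-1}=\tau^{-2}$, we get
$$(1+r)A+B=r+\frac1{1-s}-\frac{e^{s-1-\tau}}{\tau^2}=\frac{e^{s-1}}{q_s}.\tag{6}$$
Thus, (5) says that $q\ge q_s$. Then also $p=(1+r)q\ge p_s$, so the pair is dominated by $(\alpha_s,\beta_s)$.

For the last claim, decompose the same $F$ as $(G-Aa)+(C+Aa)$. The first summand is non-negative and DR-submodular. The second is monotone and concave, and its value at $o$ is at least $A+B$. Hence, $\beta\le1-e^{s-1}/(A+B)$, which tends to $1-1/e$ as $s\to0$ and $\tau\to\infty$. ∎

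### 4.3 Non-monotone Concave Functions

We now use two blocks, $x,x'\in[0,1]^n$. Let $z=\mathbf 1-x'$, let $O'$ be the second hidden set, and put $d=z(O')/k$ and $t=z([n])/k$. The body is $P=\{\sigma\le1,\ t\le1\}$. The point $o$ has $x=\mathbf 1_O$ and $z=\mathbf 1_{O'}$.

Fix $\xi\in(0,1)$, let $\delta=\xi^2$, and let $\eta\le\delta$ be a sufficiently small constant. Define
$$G_0=d\cdot\gamma(a+\delta\sigma),\qquad\text{where }\gamma(u)=1-(1-u)_+^3 .$$
The function $\gamma$ is concave and non-decreasing, with $\gamma'\le3$, $|\gamma''|\le6$ and $\gamma(u)\ge\min\{u,1\}$. Since $d$ decreases in $x'$, the Hessian of $G_0$ with respect to $(x,x')$ is entry-wise non-positive. Thus, $G_0$ is DR-submodular.

Our goal is to cancel $G_0$ on the convex set
$$U=\{a\le\eta(1+\sigma),\ d\le\eta(1+t)\}.$$

**Lemma 4.5.** *There are non-negative concave Lipschitz functions $C_0$ and $H$ on the cube such that $G_0+C_0=H$ on $U$, the function $H$ does not depend on the hidden sets, and both are $O(\xi)$ on $P$.*

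*Proof.* Let
$$H=8\xi+3\delta\sigma+\frac{90}\xi\big(1-e^{-\delta\sigma}\big)+\frac{90}\xi\big(1-e^{-\delta t}\big)+\sqrt\eta\,E(x)+\frac\xi k\sum_{j=1}^nz_j(2-z_j).$$
Each term is non-negative and concave, and $H=O(\xi)$ on $P$ for small $\eta$. We show that $K=H-G_0$ is concave on $U$, and that its tangent planes at the points of $U$ are non-negative on the cube. Write $u=a+\delta\sigma$.

*Concavity.* If $\sigma>1/\delta$, then $G_0=d$ is locally linear, and there is nothing to prove. Otherwise,
$$-\ddot G_0\le6|\dot d\,\dot u|+6\dot u^2\le\xi\dot d^2+\frac{30}\xi\big(\dot a^2+\delta^2\dot\sigma^2\big).$$
At such points of $U$ we have $a+\eta\le3\eta/\delta$. By (3) and the Cauchy–Schwarz inequality,
$$-\ddot H\ge2\xi\dot d^2+\frac\delta{3\sqrt\eta}\dot a^2+\frac{90}{e\xi}\delta^2\dot\sigma^2 .$$
Hence, $\ddot K\le0$ for small $\eta$.

*Tangent planes.* Fix a point of $U$, mark its parameters by the subscript $0$, and put $v=\min\{\delta\sigma_0,1\}$ and $v'=\min\{\delta t_0,1\}$. Since $\eta\le\delta$, we have $\gamma(u_0)\le3\delta+6v$ and $d_0\le\delta+v'$. On the cube, the tangent plane of $-G_0$ is therefore
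$$-d\,\gamma(u_0)-d_0\gamma'(u_0)(u-u_0)\ \ge\ -\gamma(u_0)-3d_0-3\delta\sigma\ \ge\ -6\delta-6v-3v'-3\delta\sigma .$$
The tangent plane of the third term of $H$ is increasing in $\sigma$. So it is at least its value at $\sigma=0$, which is
$$\frac{90}\xi\int_0^{\delta\sigma_0}ye^{-y}\,dy\ \ge\ \frac{9v^2}\xi\ \ge\ 6v-\xi .$$
Similarly, the tangent plane of the fourth term is at least $6v'-\xi$. The last two terms are concave and non-negative, so their tangent planes are non-negative on the cube. Adding everything, the tangent plane of $K$ is at least $6\xi-6\delta\ge0$.

Let $C_0$ be the infimum of all these tangent planes. It is concave, Lipschitz and non-negative. It equals $K$ on $U$ because $K$ is concave on this convex set. Finally, $C_0$ is at most the tangent plane at $x=z=0$. There $G_0$ and its gradient vanish, so this plane is $O(\xi)$ on $P$. ∎

**Theorem 4.6.** *Let $C$ be non-negative. If $G$ is monotone, then every achievable pair has $\alpha+\beta\le1$. If $G$ need not be monotone, then $\beta\le1/2$.*

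*Proof.* Let $F=1+G_0+C_0$, which equals $1+H$ on $U$. Consider the two decompositions
$$F=(1-d+G_0)+(C_0+d)=(1-d-a+G_0)+(C_0+a+d).$$
In both, the first summand is DR-submodular, and the second is concave and non-negative.

- In the first decomposition, the DR-submodular summand is $1-d(1-\gamma(a+\delta\sigma))$, which is non-negative and monotone. Both summands are at least $1$ at $o$.
- In the second, the DR-submodular summand is at least $(1-a)(1-d)\ge0$. The concave summand is at least $2$ at $o$.

It remains to make the functions smooth. Replace every function $f$ by $\mathbb E[f((1-\zeta)\,\cdot\,+\,\zeta Y)]$, where $Y$ has independent coordinates with a smooth density supported in $(0,1)$. This operation is linear, and preserves non-negativity, monotonicity, concavity and DR-submodularity. All our functions are $O(n/k)$-Lipschitz in the $\ell_\infty$ norm. So a small enough constant $\zeta\le\eta/2$ changes their values by at most $\xi$.

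If $a<\frac\eta2(1+\sigma)$ and $d<\frac\eta2(1+t)$, then all the shifted points lie in $U$. Hence, Lemma 4.1 applies with $\eta_0=\eta/2$, and $F_0$ the smoothed version of $1+H$. It bounds the value of the algorithm by $1+O(\xi)$. Letting $\xi\to0$ proves both claims. ∎

**Remark.** The lower bounds remain valid if the guarantee is required only when $o$ maximizes $F$. In Section 4.2, the formula for $\phi^G$ and the inequality $g(1)<A$ show that every maximizer over $P$ has $a\to1$ as $\xi\to0$. In Section 4.3, the bound $C_0=O(\xi)$ on $P$ shows that every maximizer has $a,d\to1$. Our estimates of $G(o)$ and $C(o)$ use nothing else about $o$.

### 4.4 Completing the Table

*Proof of Theorem 3.1.* For the first row, the interior points of $\Gamma$ are achievable by Theorem 3.7, and its endpoints by Observation 3.3 and Lemma 3.8. Theorem 4.4 excludes all the pairs that they do not dominate.

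The second row follows from Theorems 3.10 and 4.6, together with the bound $\alpha\le1-1/e$ given by (5). The fourth row follows from Lemma 3.8 and Theorem 4.4. The fifth follows from Observation 3.3 and Theorem 4.6.

If $C$ may be negative, then subtracting a large constant from it rules out every $\beta<1$. Given this, the third row follows from the first row and Observation 3.3, and the sixth row follows from the fifth.

The complexity bounds are those of Algorithm 1. Finally, the remaining lower bounds all come from Lemma 4.1, which allows $2^{\Omega(n)}$ queries and uses agreement on an open set. ∎

Our results also give an analogue of the curvature bound for a hidden concave summand. For $c\in[0,1]$, let
$$\mathcal R(c)=\max_{(\alpha,\beta)\in\Gamma}\ \big[c\alpha+(1-c)\beta\big].$$

**Corollary 4.7.** *Let $G$ and $C$ be monotone and non-negative, and let $o$ be an optimal solution with $G(o)=c\,F(o)$. An algorithm that knows neither $c$ nor the decomposition obtains $(\mathcal R(c)-\varepsilon)F(o)-O(\varepsilon MD)$ in expectation with $O(\varepsilon^{-3})$ queries. For every $c\in(0,1)$, improving $\mathcal R(c)$ by a constant requires $2^{\Omega(n)}$ queries on instances with $G(o)/F(o)$ arbitrarily close to $c$.*

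*Proof.* Run Algorithm 1 for $O(1/\varepsilon)$ points that form an $\varepsilon$-net of $\Gamma$, and return the best output.

For the lower bound, take $\tau=\tau_s$ in Section 4.2. The ratio $A/(A+B)$ is continuous in $s$, and tends to $1$ as $s\to0$ and to $0$ as $s\to1$. So it equals $c$ for some $s$. By (6),
$$A+B-e^{s-1}=\alpha_sA+\beta_sB\le\mathcal R(c)(A+B).$$
The claim now follows from Lemmas 4.1 and 4.3 and the last remark. ∎

For example, $\mathcal R(1/2)\approx0.72$. The previous guarantee in this model was $1-1/e\approx0.63$, and separate oracles give $1-1/(2e)\approx0.82$.

## 5 Conclusion

We have determined the approximability of a DR-submodular function plus a concave function over general convex bodies when only their sum is visible. First-order methods are optimal in every case, and they can collect much more of a hidden concave summand than was known. However, unlike a linear summand, it cannot be collected for free.

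The lower bounds in the first, third and fourth rows of Table 1 already hold for cardinality constraints. For down-closed bodies, the full trade-off remains open when $G$ is not monotone, or when $C$ is non-negative but not monotone. The remark in Section 3.3 shows that in the latter case it differs from the trade-off for general bodies.
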